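# How Smooth Can Guidance Be? A Sharp Threshold for Conditioning Infinite-Dimensional Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion prior on a function space is conditioned by adding a guidance term to its reverse SDE. We determine how regular this term can be if the method is to keep working as the resolution $n$ grows. For every injective trace-class noise covariance $C$, we construct a compactly supported prior and a linear Gaussian inverse problem on which all guidance of Cameron–Martin norm at most $n^{1/2-\eta}$ fails: at all large dyadic resolutions, the samples are at total variation distance nearly one from the posterior. This holds with an exact score and exact initialisation, even if the guidance is retrained at each resolution. Conversely, a filtered version of Doob's term succeeds with norm $O(\sqrt n)$ for every square-integrable prior and bounded likelihood. For eigenvalues of order $j^{-\nu}$ and $\alpha<1/2$, this gives an exact threshold. Guidance bounded in $C^k\mathcal H$ can condition all priors bounded in $C^\alpha\mathcal H$ if and only if $k\le\max\{\alpha,(\nu-1)/(2\nu)\}$.

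## 1 Introduction

A diffusion model trained on functions can serve as the prior in a Bayesian inverse problem. To draw from the posterior, one keeps the trained reverse SDE and adds a drift, the guidance term. The reason for doing this in function space is to obtain a method that does not deteriorate when the discretisation is refined.

Pidstrigach et al. (2024) constructed such models, and Baldassari et al. (2023) studied their conditional versions. Baker, Denker and Frellsen (2026) identify the guidance as Doob's term $C\nabla\log h$ in two settings: priors bounded in the Cameron–Martin space of the noise, and priors with a regular density with respect to a Gaussian. They learn it in the form $C^ku_\phi$, where $u_\phi$ is a network and $k\in\{0,1/2,1\}$. Pieper-Sethmacher and Paulin (2026) work in essentially the same two regimes. Tweedie approximations (Yao et al., 2025) and control formulations (Park et al., 2024) also use drifts smoothed by the covariance.

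Such smoothing looks harmless for any prior. At each finite resolution Doob's term is exact, and its expected Cameron–Martin energy is at most twice the relative entropy of the posterior with respect to the prior. We show that it is not harmless. For some priors, every successful guidance must act in bursts of nearly the largest size that the noise and the data allow.

Earlier negative results are of a different kind. Some concern particular rules, such as plug-in likelihood guidance (Porteous et al., 2026; Xu et al., 2026). Others concern computation (Gupta et al., 2024) or the number of queries to an unknown score (Xun and Price, 2026). Our lower bound applies to every non-anticipating drift, chosen with full knowledge of the prior and unlimited computation, on one fixed inverse problem.

The construction borrows two ideas. The first is that a feature of a sample can be decided within a short critical window (Li and Chen, 2024; Biroli et al., 2024). Random codebooks are used to produce such windows by Xun and Price (2026) and Chen and Wang (2026). The second is Wyner's (1975) random binning, which hides a message above one noise level and reveals it below another. A short window is not enough here, because guidance can move the window and can drive the sampler to atypical inputs. We need a code that hides its message at *every* input, and a bound on the influence of an adaptive drift while the message is being decided.

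**Contributions.** We prove that guidance can require Cameron–Martin norm $n^{1/2-o(1)}$ (Theorem 3.1), and we prove a matching upper bound for general priors (Theorem 3.2). Together they determine all admissible preconditioners $C^k$, including the endpoint (Theorem 4.1). In particular, $k=1/2$ and $k=1$ cease to be universally valid as soon as the data have any fixed amount less regularity than the Cameron–Martin space. We also show that guidance of bounded energy can require $n^{1-o(1)}$ uniform time steps, even if the unconditional model is integrated exactly (Section 4.2).

## 2 Background and Setup

### 2.1 Priors, Posteriors and Noise

Let $\mathcal H$ be an infinite-dimensional separable Hilbert space and $C$ an injective trace-class covariance with eigenpairs $(c_j,e_j)$. Let $P_n$ project onto the first $n$ eigenvectors. For $k\ge0$ we write
$$\mathcal H_k=C^k\mathcal H,\qquad \|x\|_k=\|C^{-k}x\|.$$
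The Cameron–Martin space is $U=\mathcal H_{1/2}$.

A prior is a probability measure $\pi$ on $\mathcal H$ with finite second moment. We consider posteriors $\pi^y$ whose density $d\pi^y/d\pi$ is bounded. This includes every finite-dimensional observation with nondegenerate additive Gaussian noise. The forward process is
$$dX_t=-\tfrac12X_t\,dt+\sqrt C\,dW_t,\qquad X_0\sim\pi. \tag{1}$$

### 2.2 Guided Sampling at Resolution $n$

At resolution $n$, the minimiser of the score matching loss is
$$s_n(t,x)=-\frac{x-e^{-t/2}\,\mathbb E[P_nX_0\mid P_nX_t=x]}{1-e^{-t}}.$$
The guided sampler is
$$dZ_t=\big[\tfrac12Z_t+s_n(T-t,Z_t)+u_t\big]dt+\sqrt C\,P_n\,dW_t,\qquad 0\le t<T, \tag{2}$$
and its output is $Z_T=\lim_{t\uparrow T}Z_t$.

A *guidance* is any progressively measurable $P_n\mathcal H$-valued process $u$ whose *energy* $\int_0^T\|u_t\|_U^2dt$ is almost surely finite. It may depend on $\pi$, $y$, $n$, the past of the trajectory and extra randomness. The *conditional initialisation* is $Z_0\sim\mathrm{Law}(P_nX_T\mid Y=y)$.

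### 2.3 Localisation Coordinates

The proofs use the coordinates of stochastic localisation (Eldan, 2013; Montanari, 2023). Put $\tau=(e^{T-t}-1)^{-1}$, which runs from $\tau_0=(e^T-1)^{-1}$ to $\infty$. Identify $P_n\mathcal H$ with $\mathbb R^n$ and set
$$\xi=C^{-1/2}P_nX_0,\qquad V_\tau=\sqrt{\tau(1+\tau)}\,C^{-1/2}Z_t,\qquad v_\tau=\frac{C^{-1/2}u_t}{\sqrt{\tau(1+\tau)}}.$$
Since $d\tau=\tau(1+\tau)dt$, equation (2) becomes, with a new Brownian motion $W$,
$$dV_\tau=[D(\tau,V_\tau)+v_\tau]\,d\tau+dW_\tau,\qquad D=\nabla\log\varphi,\qquad \varphi(\tau,z)=\mathbb E\,e^{\langle z,\xi\rangle-\tau|\xi|^2/2}. \tag{3}$$
The energy equals $\int|v_\tau|^2d\tau$, and $|v_\tau|\le\|u_t\|_U$ for $\tau\ge1$.

The denoiser $D(\tau,z)=\mathbb E[\xi\mid\tau\xi+B_\tau=z]$ is smooth, where $B$ is an independent Brownian motion. If $v=0$ and $Z_0\sim\mathrm{Law}(P_nX_T)$, the unique solution of (3) has the law $\mathbb P$ of $(\tau\xi+B_\tau)_{\tau\ge\tau_0}$.

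We use two standard consequences of Girsanov's theorem.

**(G1)** Suppose the energy is at most $\omega$, and the initial law has density at most $e^\omega$ with respect to that of $\mathbb P$. Then the guided path law satisfies
$$\mathbb Q(A)\le e^{\omega}\,\mathbb P(A)^{1/2}\quad\text{for every event }A.$$
Indeed, removing $v$ gives a law bounded by $e^\omega\mathbb P$. The density of $\mathbb Q$ with respect to that law has second moment at most $e^\omega$, and Cauchy–Schwarz applies.

**(G2)** Changing the drift by a process $b$ of bounded energy changes the path law by at most $\frac12(\mathbb E\int|b|^2d\tau)^{1/2}$ in total variation. The expectation may be taken under either law. This follows from Pinsker's inequality.

## 3 The Limits of Conditioning by Guidance

Our main result gives an inverse problem on which guidance fails. The observation consists of finitely many modes with Gaussian noise.

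**Theorem 3.1.** *Let $\beta\in(0,1]$ and $\varepsilon\in(0,1/2)$. There exist a compactly supported prior $\pi$, an integer $m$, a noise level $\sigma_{\rm obs}>0$ and disjoint finite sets $A_1,\dots,A_L\subset P_m\mathcal H$ with the following properties.*

*(i) Every $x\in\operatorname{supp}\pi$ satisfies $\|P_nx\|_U^2\le n^\beta\log_2n$ for all $n$.*

*(ii) Let $Y=P_mX_0+\sigma_{\rm obs}G$, with $G$ an independent standard Gaussian in $P_m\mathcal H$. The densities $d\pi^y/d\pi$ are bounded uniformly in $y$. With probability at least $1-\varepsilon$ over $Y$, some $\ell$ satisfies*
$$\pi^Y(P_mx\in A_\ell)\ge1-\varepsilon.$$

*(iii) For each $\eta\in(0,\beta/2)$, the following holds for all sufficiently large powers of two $n$. Let $1\le T\le n^\eta$, and let $Z_0$ have density at most $\exp(n^{\beta-\eta})$ with respect to $\mathrm{Law}(P_nX_T)$. Then every guidance with $\sup_t\|u_t\|_U\le n^{\beta/2-\eta}$ satisfies*
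$$\Pr(P_mZ_T\in A_\ell)\le\varepsilon\qquad\text{for all }\ell.$$

For most observations, the output is therefore at total variation distance at least $1-2\varepsilon$ from the posterior. The failure occurs in the observed modes themselves. These take values in a fixed finite set under both laws, so the Wasserstein error is also bounded below independently of $n$.

Part (iii) allows the unconditional initialisation and, by (ii), the conditional one. The failure is thus not caused by a biased initial law.

*Proof idea.* The prior draws a label $\theta\in\{1,\dots,L\}$ and encodes it in infinitely many frequency blocks, of which we observe the first. Each block hides the label at every input until a threshold in $\tau$, and finer blocks have earlier thresholds. At resolution $n$, the finest available block therefore decides the label before the others can be used to influence it. A Lyapunov argument shows that a drift of size $\kappa$ biases this decision by at most $\kappa n^{-\beta/2+o(1)}$. Reversing the decision afterwards costs energy $n^{\beta-o(1)}$. The full proof is in Appendices A.1 and A.2.

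The next theorem shows that the exponent $1/2$ obtained for $\beta=1$ is optimal.

**Theorem 3.2.** *Fix a prior, a posterior with bounded density, $T>0$ and $\varepsilon>0$. There is $K<\infty$ such that, for all large $n$, some guidance with the conditional initialisation achieves*
$$\mathrm{TV}\big(\mathrm{Law}(Z_T),(P_n)_\#\pi^y\big)\le\varepsilon$$
*and satisfies the bound in (a). Under the hypothesis of (b) or (c), the corresponding bound can be imposed instead.*

*(a) $\sum_j\langle u_t,e_j\rangle^2/(jc_j)\le K^2$ for all $t$. In particular, $\|u_t\|_U\le K\sqrt n$.*

*(b) If $\pi$ is supported in a ball of $\mathcal H_\alpha$: $\|u_t\|_\alpha\le K$.*

*(c) If $\pi$ is supported in a ball of $U$: $\|u_t\|_U\le K$ and $u_t\in P_{n_1}\mathcal H$, with $n_1$ independent of $n$.*

*Proof idea.* We use Doob's term and switch it off shortly before the end. Parts (b) and (c) then follow because this term is a difference of posterior means. For (a), comparison with the noise is not enough, since the norm in (a) is infinite on samples of $\mathcal N(0,C)$. Instead, when Doob's term has size $\kappa$, we discard its first $\delta\kappa^2$ modes for a small constant $\delta$. These modes carry only a small fraction of its energy. See Appendix A.3.

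## 4 Consequences for Approximating the Guidance Term

### 4.1 The Choice of Preconditioner

If a network $u_\phi$ is bounded in $\mathcal H$ uniformly in the resolution, then $C^ku_\phi$ is uniformly bounded in $\mathcal H_k$.

Call $k$ *admissible for* $\alpha$ if the following holds for every prior supported in a ball of $\mathcal H_\alpha$, every posterior with bounded density, every $T\ge1$ and every $\varepsilon>0$. There is $K$ such that, for all large $n$, some guidance with $\|u_t\|_k\le K$ and the conditional initialisation has total variation error at most $\varepsilon$.

**Theorem 4.1.** *Suppose $c_j\asymp j^{-\nu}$ with $\nu>1$, and let $\alpha,k\ge0$. Then $k$ is admissible for $\alpha$ if and only if*
$$\boxed{\ \alpha\ge\tfrac12\qquad\text{or}\qquad k\le\max\Big\{\alpha,\ \frac{\nu-1}{2\nu}\Big\}.\ }$$

*Proof.* Put $k_*=(\nu-1)/(2\nu)$. Since $jc_j\asymp c_j^{2k_*}$, Theorem 3.2(a) covers $k\le k_*$. Part (b) covers $k\le\alpha$, and part (c) covers $\alpha\ge1/2$.

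Now let $\alpha<1/2$ and $k>\max\{\alpha,k_*\}$. Decreasing $k$ only weakens the constraint on the guidance, so we may assume $k\le1/2$. Choose
$$\nu(1-2k)<\beta<\min\{1,\nu(1-2\alpha)\},$$
and apply Theorem 3.1 with $\varepsilon=1/4$. By (i), uniformly on the support of $\pi$,
$$\|x\|_\alpha^2\lesssim\sum_{p\ge1}2^{-p\nu(1-2\alpha)}\,p\,2^{p\beta}<\infty.$$
If $u\in P_n\mathcal H$ and $\|u\|_k\le K$, then $\|u\|_U\lesssim Kn^{\nu(1-2k)/2}$. This is below $n^{\beta/2-\eta}$ for small $\eta$ and large $n$. For $y$ as in (ii), the error is therefore at least $1/2$ at all large dyadic resolutions, whatever the value of $K$. ∎

For example, take $C=(1-\Delta)^{-a}$ on the torus of dimension $d_0$, with $a>d_0/2$. Suppose the data are bounded in the Sobolev space $H^s$, with $0\le s<a$. Then guidance bounded in $H^p$ suffices for all such priors exactly when $p\le\max\{s,a-d_0/2\}$. The second number is the critical Sobolev regularity of the noise.

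### 4.2 Unbounded Guidance and Time Steps

The lower bound does not depend on imposing a hard constraint on the guidance.

**Corollary 4.2.** *In the situation of Theorem 3.1(iii), let $u$ be any guidance and put $\kappa=n^{\beta/2-\eta}$. Then*
$$\Pr(P_mZ_T\in A_\ell)\le\varepsilon+\min\Big\{\Pr\big(\sup_t\|u_t\|_U>\kappa\big),\ \tfrac12\Big(\mathbb E\int_0^T\|u_t\|_U^2\mathbf 1_{\{\|u_t\|_U>\kappa\}}dt\Big)^{1/2}\Big\}.$$

*Proof.* Write $u=u'+u''$ with $u'=u\mathbf 1_{\{\|u\|_U\le\kappa\}}$. The prior is compactly supported, so $D$ is Lipschitz in $z$ and (3) can be solved pathwise. The solution with the same noise and guidance $u'$ agrees with $Z$ whenever $u''$ vanishes. This gives the first bound.

For the second, switch $u''$ off when its energy reaches $R$. Remove it using (G2) and apply Theorem 3.1. Then let $R\to\infty$. ∎

Thus a resolution-independent bound on $\mathbb E\int\|u_t\|_U^pdt$, for any $p>2$, already forces failure. The case $p=2$ is different, since Doob's term has bounded expected energy by (10) below.

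Suppose next that the guidance is held constant on steps of length $h$ and has expected energy at most $\mathcal E$. Markov's inequality gives $\Pr(\sup_t\|u_t\|_U>\kappa)\le\mathcal E/(h\kappa^2)$. For $\beta=1$, reaching $A_\ell$ with probability $2\varepsilon$ therefore requires
$$1/h\ge\varepsilon\,n^{1-2\eta}/\mathcal E.$$

**Remark 4.3 (Gaussian initialisation).** Suppose $2\log n\le T\le n^\eta$. By (i),
$$\mathrm{KL}\big(\mathrm{Law}(P_nX_T)\,\|\,\mathcal N(0,P_nC)\big)\le e^{-T}n^\beta\log_2n+ne^{-2T}\to0.$$
Hence the density of $\mathcal N(0,P_nC)$ with respect to $\mathrm{Law}(P_nX_T)$ is at most $2$ on an event of Gaussian probability $1-o(1)$. Conditioning on this event shows that (iii) holds for the usual Gaussian start, with $\varepsilon+o(1)$ in place of $\varepsilon$.

## 5 Conclusion

We have determined the regularity at which guidance can remain bounded under refinement. For data bounded in the Cameron–Martin space, every preconditioner is admissible. For rougher classes, the guidance can in general be no smoother than the data or the noise, whichever is smoother. No training procedure removes this obstruction.

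The lower bound is a worst-case, asymptotic statement with large constants. It concerns additive drifts in the reverse SDE run to its final time, and it does not cover resampling or restarts. In the upper bound, the guidance may depend on $n$, although its bound does not. We leave open whether a single continuous feedback can always serve all resolutions in the admissible range.

## A Proofs

### A.1 Lemmas on a Single Block

Fix integers $r\ge7$ and $d\ge L\ge9$, and a threshold $\sigma\in[1,2]$. Put $q=2^{8r^2}$ and $N=dq$. Let $M$ be the least multiple of $L$ with $M\ge e^{d(\sigma r^2/2+3)}$. Then $M\le e^{d(\sigma r^2/2+4)}$.

Arrange the coordinates of $\mathbb R^N$ in $d$ rows of length $q$. A *word* is a set containing exactly one coordinate from each row. Given labels $\theta_i\in\{1,\dots,L\}$, write $\chi_i^\ell=L\mathbf 1_{\{\theta_i=\ell\}}-1$.

**Lemma A.1.** *There are words $S_1,\dots,S_M$ and labels $\theta_1,\dots,\theta_M$, with each label used $M/L$ times, such that:*

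*(a) $|S_i\cap S_j|\le d/2$ for $i\ne j$;*

*(b) $M^{-2}\sum_{i\ne j}e^{r^2|S_i\cap S_j|}\le2^{d+1}$;*

*(c) for every $\ell$ and every set $\mathcal I=\{i:\sum_{c\in S_i}b_c>b_0\}$ with real coefficients $b_c,b_0$,*
$$\Big|\sum_{i\in\mathcal I}\chi_i^\ell\Big|\le LN\sqrt{|\mathcal I|}.$$

*Proof.* Draw the words independently and uniformly. Property (a) fails with probability at most
$$M^22^dq^{-d/2}\le\big(2e^{2r^2+8}2^{-4r^2}\big)^d<\tfrac12.$$
For $i\neq j$ we have $\mathbb E\,e^{r^2|S_i\cap S_j|}\le(1+e^{r^2}/q)^d\le2^d$, so (b) fails with probability at most $1/2$. Fix words satisfying both properties.

Split the indices into groups of size $L$, and label each group by an independent uniform permutation. For fixed nonempty $\mathcal I$ and fixed $\ell$, the groups contribute independent centred terms to the sum in (c). Each term has range of length at most $L$, and at most $|\mathcal I|$ groups meet $\mathcal I$. By Hoeffding's inequality, the bound fails with probability at most $2e^{-2N^2}$.

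Half-spaces in $\mathbb R^N$ have VC dimension $N+1$. By Sauer's (1972) lemma, there are at most $(M+1)^{N+1}\le e^{N(N+1)}$ sets $\mathcal I$. Since $2Le^{N(N+1)-2N^2}<1$, some labelling works. ∎

Put $S_0=\emptyset$. For $0\le i\le M$, let $\mu_i$ be the law of a vector that vanishes on $S_i$ and has independent uniform entries $\pm r$ elsewhere. These measures have disjoint finite supports. With $p_0=e^{-d}$ and $p_i=(1-p_0)/M$ for $i\ge1$, define
$$\rho_\ell=p_0\mu_0+L\sum_{i\ge1:\,\theta_i=\ell}p_i\mu_i,\qquad \bar\rho=\frac1L\sum_\ell\rho_\ell=\sum_{i=0}^Mp_i\mu_i.$$

Let $\varphi_i$ and $\bar\varphi$ be the functions in (3) for $\xi\sim\mu_i$ and $\xi\sim\bar\rho$. Then
$$\frac{\varphi_i}{\varphi_0}=\prod_{c\in S_i}\lambda_\tau(z_c),\qquad \lambda_\tau(x)=\frac{e^{\tau r^2/2}}{\cosh(rx)}\le e^{\tau r^2/2}. \tag{4}$$
This upper bound, valid at every input, is the reason for encoding a word by zeros.

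The posterior weights are $w_i=p_i\varphi_i/\bar\varphi$. The likelihood of $\rho_\ell$ relative to $\bar\rho$ is
$$g_\ell=w_0+L\sum_{i\ge1:\,\theta_i=\ell}w_i=1+\sum_{i\ge1}\chi_i^\ell w_i,\qquad 0\le g_\ell\le L,\qquad\sum_\ell g_\ell=L.$$

**Lemma A.2.** *Let $\psi$ be increasing and $C^1$ with $\psi(0)=0$, and let $w_*=\max_{i\ge1}w_i$. Let $\mathcal J$ be either $\{1,\dots,M\}$ or $\{i:c\in S_i\}$ for some coordinate $c$. At every $(\tau,z)$,*
$$\Big|\sum_{i\in\mathcal J}\chi_i^\ell\psi(w_i)\Big|\le LN\int_0^{w_*}\psi'(x)\,x^{-1/2}dx.$$

*Proof.* By (4), the set $\{i\ge1:w_i>x\}$ has the form in Lemma A.1(c). So does its intersection with $\{i:c\in S_i\}$, as one sees by adding a large constant to both $b_c$ and $b_0$. Each of these sets has at most $1/x$ elements. Now integrate, using $\psi(w_i)=\int_0^{w_*}\psi'(x)\mathbf 1_{\{w_i>x\}}dx$. ∎

**Lemma A.3 (The label is hidden at every input).** *For all $\tau\le\sigma$ and $z\in\mathbb R^N$,*
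$$|g_\ell(\tau,z)-1|\le2LNe^{-d}.$$

*Proof.* For $i\ge1$, (4) gives
$$w_i\le\frac{p_i\varphi_i}{p_0\varphi_0}\le M^{-1}e^{d}e^{d\sigma r^2/2}\le e^{-2d}.$$
Apply Lemma A.2 with $\psi(x)=x$. ∎

**Lemma A.4 (The label is revealed soon afterwards).** *Draw $I$ with probabilities $(p_i)$, draw $\xi\sim\mu_I$, and put $V_\tau=\tau\xi+B_\tau$. If $\sigma+8/r\le\tau\le2$, then*
$$\Pr\big(I=0\ \text{ or }\ w_I(\tau,V_\tau)<\tfrac12\big)\le3e^{-d}.$$

*Proof.* The event $I=0$ has probability $e^{-d}$. Condition on $I\ne0$.

The coordinates of $V_\tau$ in $S_I$ are independent $\mathcal N(0,\tau)$ variables. A standard Gaussian satisfies $\mathbb Ee^{2|G|}\le2e^2$. Their absolute values therefore sum to at most $2\sqrt\tau\,d\le3d$, except with probability $(2e^{-2})^d\le e^{-d}$. Outside this exceptional event, $\cosh x\le e^{|x|}$ gives
$$p_I\frac{\varphi_I}{\varphi_0}\ge\tfrac12\exp\Big(d\Big[\frac{(\tau-\sigma)r^2}{2}-4-3r\Big]\Big)\ge\tfrac12e^{d(r-4)}\ge e^{2d}.$$

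Given $I$, all coordinates are independent. Those outside $S_I$ have density $1/\lambda_\tau$ with respect to $\mathcal N(0,\tau)$, so their factors in (4) have mean one. The remaining factors are at most $e^{r^2}$. By Lemma A.1(b),
$$\mathbb E\Big[\sum_{j\ne I}p_j\frac{\varphi_j}{\varphi_0}\ \Big|\ I\neq0\Big]\le1+2^{d+1}\le e^d.$$
This sum exceeds $e^{2d}$ with probability at most $e^{-d}$. Outside the three exceptional events, $w_I\ge1/2$. ∎

We now turn to the dynamics. Put $\bar D=\nabla\log\bar\varphi$ and
$$D_i=\nabla\log\varphi_i=\big(r\tanh(rz_c)\mathbf 1_{\{c\notin S_i\}}\big)_c,\qquad a_i=D_i-\bar D=\sum_{j\ne i}w_j(D_i-D_j).$$
Then $\nabla w_i=w_ia_i$. Each $\varphi_i$ solves $(\partial_\tau+\frac12\Delta)\varphi_i=0$, and hence $(\partial_\tau+\bar D\cdot\nabla+\frac12\Delta)w_i=0$. Along any solution of
$$dV_\tau=(\bar D(\tau,V_\tau)+v_\tau)\,d\tau+dW_\tau, \tag{5}$$
Itô's formula therefore gives
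$$dw_i=w_i\langle a_i,\ dW_\tau+v_\tau d\tau\rangle,\qquad dg_\ell=\langle\nabla g_\ell,\ dW_\tau+v_\tau d\tau\rangle. \tag{6}$$

Call $z$ *degenerate* if more than $d/4$ of its coordinates satisfy $|z_c|<q^{-2}$. Set
$$\Gamma=r\sqrt{2d},\qquad\gamma=\frac{\sqrt d}{4q^2}.$$

**Lemma A.5.** *For $i\ge1$ we always have $|a_i|\le\Gamma(1-w_i)$. At nondegenerate $z$ we also have $|a_i|\ge\gamma(1-w_i)$. For $\tau\ge1$, the vector $\tau\xi+B_\tau$ is degenerate with probability at most $e^{-d}$.*

*Proof.* The upper bound follows from $|D_i-D_j|\le r\sqrt{2d}$.

For the lower bound, let $E=\{c\in S_i:|z_c|\ge q^{-2}\}$ and $x=(-\operatorname{sign}(z_c)\mathbf 1_E(c))_c$, so that $|x|\le\sqrt d$. For every $j\ne i$, including $j=0$, Lemma A.1(a) gives $|E\setminus S_j|\ge d/4$. Hence
$$\langle x,D_i-D_j\rangle=\sum_{c\in E\setminus S_j}r\tanh(r|z_c|)\ge\frac{d}{4q^2}.$$
Multiply by $w_j$, sum over $j\ne i$ and apply Cauchy–Schwarz.

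Finally, given $\xi$, the coordinates fall in $(-q^{-2},q^{-2})$ independently, each with probability at most $q^{-2}$. The number $n_{\rm s}$ that do so satisfies $\mathbb Ee^{8n_{\rm s}}\le\exp(e^8d/q)\le e^d$. Thus $\Pr(n_{\rm s}>d/4)\le e^{-d}$. ∎

The next estimate is the main step. By (6), it bounds the total influence of the drift on the label.

**Proposition A.6.** *Put $\zeta=N^{-8}$ and $\Lambda=36\log N$. Let $V$ solve (5) on $[1,\tau_1]$, where $\tau_1\le2$, with a progressively measurable drift satisfying $|v_\tau|\le\gamma/(8\Lambda)$. Suppose that each $V_\tau$ is degenerate with probability at most $\zeta$. Then*
$$\mathbb E\int_1^{\tau_1}|\nabla g_\ell(\tau,V_\tau)|\,d\tau\le\frac{9L\Lambda}{\gamma}.$$

*Proof.* We have $\nabla g_\ell=\sum_{i\ge1}\chi_i^\ell w_ia_i$. Split each weight as
$$w=\frac{w^2}{w+\zeta}+\psi(w),\qquad\psi(w)=\frac{\zeta w}{w+\zeta}.$$
Put
$$R_i=\frac{w_i^2|a_i|}{w_i+\zeta},\qquad R=\sum_{i\ge1}R_i\le\Gamma.$$

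*Small weights cancel.* Coordinate $c$ of $a_i$ equals
$$-r\tanh(rz_c)\Big(\mathbf 1_{\{c\in S_i\}}-\sum_jw_j\mathbf 1_{\{c\in S_j\}}\Big).$$
Also $\int_0^\infty\psi'(x)x^{-1/2}dx=\frac\pi2\sqrt\zeta$. Two applications of Lemma A.2 bound each coordinate of $\sum_{i\ge1}\chi_i^\ell\psi(w_i)a_i$ by $4rLN\sqrt\zeta$. Therefore
$$|\nabla g_\ell|\le LR+4rLN^{3/2}\sqrt\zeta. \tag{7}$$

*Large weights settle quickly.* Define $\Psi$ on $[0,1]$ by
$$\Psi(0)=\Psi'(0)=0,\qquad\Psi''(w)=\frac1{(w+\zeta)(1-w+\zeta)}.$$
We have $\Psi'(w)\le w/\zeta$ for $w\le\zeta$, and $\Psi'\le2\log(1+1/\zeta)\le\Lambda/2$ everywhere. Consequently
$$0\le\Psi'(w)\le\frac{\Lambda w}{w+\zeta},\qquad0\le\sum_{i\ge1}\Psi(w_i)\le\Lambda.$$
By (6), the drift of $\Psi(w_i)$ is
$$\tfrac12\Psi''(w_i)w_i^2|a_i|^2+\Psi'(w_i)w_i\langle a_i,v\rangle\ \ge\ \frac{R_i|a_i|}{2(1-w_i+\zeta)}-\frac{\gamma R_i}{8}.$$
By Lemma A.5, the first term on the right is at least $\gamma R_i/4$ when $V_\tau$ is nondegenerate and $1-w_i\ge\zeta$. At most one index has $1-w_i<\zeta$, and for that index $R_i\le\Gamma\zeta$. The drift of $\sum_{i\ge1}\Psi(w_i)$ is thus at least
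$$\frac\gamma8\Big(R-2\Gamma\zeta-2\Gamma\mathbf 1_{\{V_\tau\text{ degenerate}\}}\Big).$$
The stochastic integrals have bounded integrands. Taking expectations gives
$$\mathbb E\int_1^{\tau_1}R\,d\tau\le\frac{8\Lambda}{\gamma}+4\Gamma\zeta.$$
Insert this into (7). Since $r,\Gamma,\gamma\le\sqrt N$, the two terms containing $\zeta$ contribute at most $8LN^{-2}\le L\Lambda/\gamma$. ∎

### A.2 Proof of Theorem 3.1

**The prior.** Let $L=\lceil9/\varepsilon\rceil$, and write $t_p=\sum_{2^p<i\le2^{p+1}}c_i$. For each $j$, choose an integer $p(j)\in[j^5,(j+1)^5)$ minimising $t_p$. This interval contains at least $j^4$ integers, so
$$\sum_jj^4t_{p(j)}\le\operatorname{tr}C. \tag{8}$$
For $j\ge j_0$, construct a block as in Appendix A.1 with parameters
$$r_j=j^2,\qquad\sigma_j=1+\frac8j,\qquad q_j=2^{8j^4},\qquad N_j=2^{\lfloor\beta p(j)\rfloor},\qquad d_j=\frac{N_j}{q_j}.$$
Since $d_j=N_j^{1-o(1)}$, we can choose $j_0\ge8$ so that all $d_j$ are integers at least $L$ and
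$$\sum_{j\ge j_0}2LN_je^{-d_j}\le\frac1{2L^2}. \tag{9}$$

Assign block $j$ to the modes $2^{p(j)}+1,\dots,2^{p(j)}+N_j$. Draw $\theta$ uniformly from $\{1,\dots,L\}$. Given $\theta$, draw the blocks independently from their laws $\rho_{j,\theta}$, and set all other coordinates to zero. Call the resulting sequence $(\xi_i)$, and let $\pi$ be the law of $\sum_i\sqrt{c_i}\,\xi_ie_i$.

Block $j$ takes finitely many values and has squared $\mathcal H$-norm at most $j^4t_{p(j)}$. By (8), $\pi$ is compactly supported.

**Proof of (i).** A block meeting the first $n$ modes has $j^5\le\log_2n$ and $N_j\le n^\beta$. Summing $j^4N_j$ over these blocks gives at most $n^\beta\log_2n$.

**Proof of (ii).** Put $m=2^{p(j_0)+1}$, so that $P_mX_0$ consists of the first block. Let $A_\ell$ be the set of its values arising from a word $S_i$ with $i\ge1$ and $\theta_i=\ell$. Then $P_mX_0\in A_\ell$ implies $\theta=\ell$. By (9), the union of these sets has probability $1-e^{-d_{j_0}}\ge1-\varepsilon/2$.

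The variable $P_mX_0$ has finite range. The posterior density is therefore bounded by the reciprocal of the mass of its smallest atom. Moreover, the posterior mass of its true value tends to one in probability as $\sigma_{\rm obs}\downarrow0$. A sufficiently small $\sigma_{\rm obs}$ gives (ii).

**Proof of (iii).** At a dyadic resolution $n$, each block is either wholly present or wholly absent. Let $J$ be the last block present, and drop the subscript $J$ from its parameters and functions. We have $2^{p(J)}<n\le2^{p(J+1)}$ and $p(J+1)/p(J)\to1$. Hence
$$N=n^{\beta-o(1)},\qquad d=n^{\beta-o(1)},\qquad\gamma=n^{\beta/2-o(1)}.$$
Put $\kappa=n^{\beta/2-\eta}$ and $\omega=n^{\beta-\eta}$. The energy of the guidance is at most $\kappa^2T\le\omega$. Take $n$ so large that $J>j_0$ and
$$\frac{9L\Lambda\kappa}{\gamma}\le1,\qquad e^\omega(3e^{-d})^{1/2}\le\zeta\le\frac1L.$$
Set $\tau_1=\sigma_{J-1}$. Then $\tau_0<1\le\sigma_J$ and $\sigma_J+8/r_J\le\tau_1\le2$. Let $\mathbb Q$ be the probability governing the guided sampler.

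*Step 1: separating the last block.* At resolution $n$, the function $\varphi$ in (3) is
$$\varphi=\Big(\prod_{j\le J}\bar\varphi_j\Big)\frac1L\sum_\ell G_\ell\,g_\ell,\qquad G_\ell=\prod_{j<J}g_{j,\ell}.$$
For $\tau\le\tau_1$, Lemma A.3 and (9) give $|G_\ell-1|\le L^{-2}$ at every input. Since $\sum_\ell g_\ell=L$, the unguided drift on block $J$ is $\bar D+b$, where
$$b=\frac{\sum_\ell(G_\ell-1)\nabla g_\ell}{\sum_\ell G_\ell\,g_\ell},\qquad|b|^2\le\frac4{L^5}\sum_\ell|\nabla g_\ell|^2.$$
The process $b$ is bounded. Let $\mathbb Q'$ be obtained from $\mathbb Q$ by the Girsanov transformation that removes $b$ during $[1,\tau_1]$. Under $\mathbb Q'$, the last block $V^J$ solves (5) on this interval, with a guidance $v^J$ of norm at most $\kappa$.

*Step 2: degeneracy remains rare.* Starting from $\mathbb Q'$, remove the guidance as well. The process is then unguided up to time $1$, and afterwards $V^J$ solves (5) with $v=0$. The marginal of the prior on block $J$ is $\bar\rho$. For $\tau\in[1,\tau_1]$, the law of $V^J_\tau$ is therefore at most $e^\omega$ times the law of $\tau\xi^J+B_\tau$ with $\xi^J\sim\bar\rho$. Lemma A.5 and the Cauchy–Schwarz argument in (G1) yield
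$$\mathbb Q'(V_\tau^J\text{ is degenerate})\le e^\omega e^{-d/2}\le\zeta.$$

*Step 3: the label cannot be steered.* Proposition A.6 now applies under $\mathbb Q'$ and gives
$$\mathbb E'\int_1^{\tau_1}|\nabla g_\ell|\,|v^J|\,d\tau\le\frac{9L\Lambda\kappa}\gamma\le1.$$
Lemma A.3 and (9) give $g_\ell(1,\cdot)\le2$. By (6) and Itô's formula for $g_\ell^2$,
$$\mathbb E'g_\ell(\tau_1,V^J_{\tau_1})\le3,\qquad\mathbb E'\int_1^{\tau_1}|\nabla g_\ell|^2d\tau\le L^2+2L\le2L^2.$$
The second inequality implies $\mathbb E'\int_1^{\tau_1}|b|^2d\tau\le8/L^2$. By (G2), $\mathrm{TV}(\mathbb Q,\mathbb Q')\le2/L$. Markov's inequality then gives
$$\mathbb Q\big(g_\ell(\tau_1,V^J_{\tau_1})\ge L/2\big)\le\frac6L+\frac2L.$$

*Step 4: the decision cannot be reversed.* Consider the path event
$$\mathcal B_\ell=\big\{P_mZ_T\in A_\ell,\ \ g_\ell(\tau_1,V^J_{\tau_1})<L/2\big\}.$$
Under $\mathbb P$, realise the path as $\tau\xi+B_\tau$, and let $I$ be the index drawn in block $J$. The first condition implies $\theta=\ell$. If also $I\ne0$ and $w_I\ge1/2$, then $\theta_I=\ell$ and $g_\ell\ge L/2$. Lemma A.4 therefore gives $\mathbb P(\mathcal B_\ell)\le3e^{-d}$. By (G1), $\mathbb Q(\mathcal B_\ell)\le\zeta\le1/L$.

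Steps 3 and 4 give $\mathbb Q(P_mZ_T\in A_\ell)\le9/L\le\varepsilon$. ∎

### A.3 Proof of Theorem 3.2

Let $f=d\pi^y/d\pi\le F$. Realise $V_\tau=\tau\xi+B_\tau$ for all resolutions on one probability space, with probability $\mathbb P$, and put $\mathbb P^y=f(X_0)\mathbb P$. Let $D^y$ be the denoiser for $\pi^y$. Under $\mathbb P^y$, the process $V$ has the conditional initialisation and solves (3) with Doob's guidance
$$v^*=D^y-D=\nabla\log h,\qquad h(\tau,z)=\mathbb E[f(X_0)\mid V_\tau=z].$$
Under this measure, $d\log h=\langle v^*,dW\rangle+\frac12|v^*|^2d\tau$. We have $h\le F$ and $\mathbb E^y\log h(\tau_0,V_{\tau_0})\ge0$. Localisation gives the classical entropy bound (Föllmer, 1985)
$$\mathbb E^y\int_{\tau_0}^\infty|v^*|^2d\tau\le2\log F. \tag{10}$$

**Switching off.** The variable $h(S,V_S)$ is the conditional expectation of $f(X_0)$ given the first $n$ coordinates of the path up to time $S$. These $\sigma$-fields increase in both $n$ and $S$, and together they determine $X_0$. By martingale convergence in $L^2$, we can fix $S>\tau_0$ such that
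$$\mathbb E|f(X_0)-h(S,V_S)|\le\varepsilon/3$$
for all large $n$. Following $v^*$ until $S$ and using no guidance afterwards gives the path law $h(S,V_S)\mathbb P$. Its output error is at most $\varepsilon/3$.

It now suffices to find a bounded feedback $\tilde v$ on $[\tau_0,S]$, and a stopping time $\vartheta$ before which $v^*$ is bounded, such that
$$\mathbb P^y(\vartheta\le S)+\frac12\Big(\mathbb E^y\int_{\tau_0}^{\vartheta\wedge S}|v^*-\tilde v|^2d\tau\Big)^{1/2}\le\frac{2\varepsilon}3. \tag{11}$$
Indeed, applying (G2) up to $\vartheta\wedge S$ shows that the left side bounds the distance between the two path laws on $[\tau_0,S]$. The corresponding guidance in (2) is $u=\sqrt{\tau(1+\tau)}\,C^{1/2}\tilde v$, and the scalar factor is at most $1+S$.

**Part (b).** Take $\tilde v=v^*$ and $\vartheta=\infty$. The vector $C^{1/2}v^*$ is a difference of two conditional means of $P_nX_0$. Its $\mathcal H_\alpha$-norm is therefore at most twice the radius of the ball supporting $\pi$.

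**Part (c).** Take $\tilde v=P_{n_1}v^*$ and $\vartheta=\infty$. Both $v^*$ and $\tilde v$ are bounded as in (b). Jensen's inequality and $\mathbb P^y\le F\mathbb P$ give
$$\mathbb E^y|v^*-\tilde v|^2\le4F\,\mathbb E\|X_0-P_{n_1}X_0\|_U^2.$$
The right side is independent of $n$ and $\tau$, and tends to zero as $n_1\to\infty$. This gives (11).

**Part (a).** The process
$$\Delta_\tau=V_\tau-\tau D(\tau,V_\tau)=\mathbb E[B_\tau\mid V_s,\ s\le\tau]$$
is a $\mathbb P$-martingale. By Jensen's inequality and Doob's maximal inequality, for $i\le n$ and $a>0$,
$$\mathbb P\Big(\sup_{\tau_0\le\tau\le S}|P_i\Delta_\tau|^2\ge ai\Big)\le e^{-ai/(4S)}\,\mathbb Ee^{|P_iB_S|^2/(4S)}=2^{i/2}e^{-ai/(4S)}.$$
The same bound holds for $\Delta^y=V-\tau D^y$ under $\mathbb P^y$. Moreover, $v^*=(\Delta-\Delta^y)/\tau$.

Put $A=4a/\tau_0^2$. Call $(\tau,z)$ *regular* if $|P_iv^*(\tau,z)|^2<Ai$ for all $1\le i\le n$. Let $\vartheta$ be the first time at which $(\tau,V_\tau)$ is not regular. For $a$ large enough, independently of $n$,
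$$\mathbb P^y(\vartheta\le S)\le(1+F)\sum_{i\ge1}2^{i/2}e^{-ai/(4S)}\le\frac\varepsilon3.$$

Fix $\delta\in(0,1)$. At regular points define
$$i_*=\big\lfloor\delta|v^*|^2/A\big\rfloor,\qquad\tilde v=v^*-P_{i_*}v^*,$$
with $P_0=0$. Note that $i_*\le n$. At all other points set $\tilde v=0$. At regular points,
$$|v^*-\tilde v|^2\le Ai_*\le\delta|v^*|^2,\qquad\sum_j\frac{\tilde v_j^2}{j}\le\frac{|v^*|^2}{i_*+1}\le\frac A\delta.$$
By (10) and the first inequality, the second term of (11) is at most $\frac12\sqrt{2\delta\log F}$. This is at most $\varepsilon/3$ for small $\delta$. The second inequality gives (a) with $K=(1+S)\sqrt{A/\delta}$. ∎
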